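# A short proof of global convergence of the shifted economy BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan (Report V-1290, 2023) established global convergence of the generalized shifted economy BFGS method with the Wolfe line search, for uniformly convex functions with bounded second derivatives. A shorter, self-contained proof is given under the same assumptions. A diagonal scaling of the stored matrices leaves the variable metric matrix unchanged, makes all its factors bounded and gives the triangular factor determinant one. Cramer's rule then replaces both the recursive form of the update and the trace estimates. As a by-product, the safeguard in the shift parameter is shown to be unnecessary for these functions, provided that the update parameters stay positive.

**Keywords:**
Unconstrained minimization, limited-memory methods, shifted variable metric methods, diagonal scaling, global convergence

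## 1 Introduction

This report concerns a limited-memory variable metric (VM) method for the problem

$$\min f(x):\ x\in\mathcal R^N .$$

From a point $x_k$ with gradient $g_k=\nabla f(x_k)\neq0$, a VM method moves to $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$, $d_k=-H_kg_k$ and $H_k$ is symmetric positive definite. The stepsize $t_k>0$ is required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1.1}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We write $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. The Euclidean norm is denoted by $|\cdot|$ and the spectral norm by $\|\cdot\|$.

Vlček and Lukšan [8] combined their shifting technique [7] with a compact representation of the kind introduced in [2]. Their main result, Theorem 6.1 in [8], is global convergence of the resulting method for uniformly convex $f$ with bounded second derivatives. Their proof, the only one we know, first converts the compact form into a sequence of rank-two updates (Theorem 5.2 there). It then follows the trace through these updates (Lemma 6.2 there) and inverts $H_k$ by the Woodbury formula to bound a second trace. The two bounds give an angle estimate, to which Zoutendijk's theorem is applied.

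The closest related arguments concern the L-BFGS method. Traces and determinants are estimated in [4] and, on a subspace of small dimension, in [3]. Lemma 4.1 in [5] uses operator norms instead. All of these proceed one update at a time, so adapting them to the present method would again require the conversion to recursive form.

We bound the compact form directly, by scaling its factors. No recursive form, trace, formula for $H_k^{-1}$ or angle estimate is needed. The other ingredients are known. The plan of bounding $H_k$ from both sides is that of [4, 8], and our last step is the classical argument of Wolfe and Zoutendijk, see [6], which we write out. It is also well known that the BFGS update is invariant under a common scaling of $s_k$ and $y_k$, and normalized columns have been used in implementations of compact representations, see [1].

Section 2 recalls the method and Section 3 contains the whole proof. In Section 4, which is not needed for that proof, we remove the safeguard from the shift parameter.

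## 2 The shifted economy BFGS method

Let $\delta_0\in(0,1)$, $\delta_1>0$, $\kappa>0$ and an integer $\hat m>1$ be fixed. The shift parameter $\sigma_k$, given by (5.12) in [8], is

$$\sigma_k=\mu_k\frac{b_k}{|y_k|^2},\qquad \mu_k=(1+\omega_k)^{-\kappa},\qquad \omega_k=\sqrt{\max\Big[\delta_0,\,1-\frac{b_k^2}{|s_k|^2|y_k|^2}\Big]}. \tag{2.1}$$

Thus $2^{-\kappa}\le\mu_k\le(1+\sqrt{\delta_0})^{-\kappa}$. The shifted quantities $\tilde s_k=s_k-\sigma_ky_k$ and $\tilde b_k=\tilde s_k^Ty_k$ satisfy

$$\tilde b_k=(1-\mu_k)b_k,\qquad |\tilde s_k|^2=|s_k|^2-(2-\mu_k)\sigma_kb_k\le|s_k|^2. \tag{2.2}$$

Each iteration also selects two numbers $\beta_k,\gamma_k\ge\delta_1\tilde b_k$, on which no upper bound is imposed.

Let $m=\min[k+1,\hat m]$ and let $i,j$ run over $k-m+1,\dots,k$. The method stores the matrices

$$\tilde S=[\tilde s_{k-m+1},\dots,\tilde s_k],\qquad \tilde E=\operatorname{diag}(\beta_i^2/\gamma_i),\qquad \tilde U_{ij}=\begin{cases}\tilde s_i^Ty_j,&i<j,\\ \beta_i,&i=j,\\ 0,&i>j.\end{cases} \tag{2.3}$$

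These are the entries that Procedure 1 in [8] appends column by column. The next VM matrix is defined as

$$H_{k+1}=\sigma_kI+A_{k+1},\qquad A_{k+1}=\tilde S\,\tilde U^{-T}\tilde E\,\tilde U^{-1}\tilde S^T. \tag{2.4}$$

As in Theorem 6.1 of [8], the method is considered without restarts.

**Algorithm 1**

*Step 1: Initiation.* Take any $x_0\in\mathcal R^N$ and put $H_0:=I$, $k:=0$.

*Step 2: Line search.* Stop if $g_k=0$. Otherwise put $d_k:=-H_kg_k$ and $x_{k+1}:=x_k+t_kd_k$, with $t_k$ satisfying (1.1).

*Step 3: Update.* Evaluate (2.1), select $\beta_k,\gamma_k\ge\delta_1\tilde b_k$ and define $H_{k+1}$ by (2.3)–(2.4). Increase $k$ by one and return to Step 2.

If $H_k$ is positive definite and $g_k\ne0$, then $d_k$ is a descent direction. A Wolfe stepsize therefore exists whenever $f$ is continuously differentiable and bounded below (Lemma 3.1 in [6]). The second condition in (1.1) gives $b_k>0$, so $\sigma_k,\beta_k,\gamma_k>0$. Hence $\tilde U$ is nonsingular, $A_{k+1}$ is positive semidefinite and $H_{k+1}$ is again positive definite.

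## 3 Global convergence

We use the same assumption as [8].

**Assumption 3.1.** *The function $f:\mathcal R^N\to\mathcal R$ is bounded below and twice differentiable, and the eigenvalues of its Hessian matrix lie in a fixed interval $[\underline G,\overline G]\subset(0,\infty)$ at every point.*

**Lemma 3.1.** *Let $A_{k+1}$ be given by (2.3)–(2.4). Suppose that $C\ge1$ and that for each stored index $i$ there is $\tau_i>0$ with*

$$|\tilde s_i|\le\tau_i,\qquad \tau_i|y_i|\le C\beta_i,\qquad \tau_i^2\le C\gamma_i. \tag{3.1}$$

*Then $\|A_{k+1}\|\le M$, where $M$ depends only on $C$ and $\hat m$.*

**Proof.** Put $\Delta=\operatorname{diag}(\tau_i)$ and $\Lambda=\operatorname{diag}(\tau_i/\beta_i)$, and define

$$W=\tilde S\Delta^{-1},\qquad T=\Delta^{-1}\tilde U\Lambda,\qquad D=\Lambda\tilde E\Lambda=\operatorname{diag}(\tau_i^2/\gamma_i).$$

Since $T^{-1}W^T=\Lambda^{-1}\tilde U^{-1}\tilde S^T$, the scalings cancel and

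$$A_{k+1}=W\,T^{-T}D\,T^{-1}W^T .$$

The matrix $T$ is upper triangular with unit diagonal, and $T_{ij}=(\tilde s_i/\tau_i)^T(\tau_jy_j/\beta_j)$ for $i<j$. By (3.1), the columns of $W$ have length at most one and the entries of $T$ and $D$ have modulus at most $C$. As $\det T=1$, the entries of $T^{-1}$ are cofactors of $T$, so they have modulus at most $(m-1)!\,C^{m-1}$. Thus $\|W\|^2\le m$, $\|D\|\le C$ and $\|T^{-1}\|\le m!\,C^{m-1}$, and we can take $M=\hat m\,(\hat m!)^2C^{2\hat m-1}$. $\square$

**Theorem 3.1** (Theorem 6.1 in [8]). *Under Assumption 3.1, either Algorithm 1 stops with $g_k=0$ for some $k$, or $\lim_{k\to\infty}|g_k|=0$.*

**Proof.** (i) The mean value theorem gives $b_k\ge\underline G|s_k|^2$ and $|y_k|\le\overline G|s_k|$. Since $b_k/|y_k|^2\le|s_k|^2/b_k$ by the Schwarz inequality, (2.1) yields

$$2^{-\kappa}\underline G/\overline G^2\le\sigma_k\le1/\underline G. \tag{3.2}$$

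(ii) By (2.2) we have $|\tilde s_i|\le|s_i|$ and

$$\beta_i,\gamma_i\ge\delta_1(1-\mu_i)b_i\ge c\,|s_i|^2,\qquad c=\delta_1\big(1-(1+\sqrt{\delta_0})^{-\kappa}\big)\underline G>0 .$$

Hence (3.1) holds with $\tau_i=|s_i|$ and $C=\max[1,1/c,\overline G/c]$.

(iii) The matrix $A_{k+1}$ is positive semidefinite. By (2.4), (3.2) and Lemma 3.1, the eigenvalues of all $H_k$, including $H_0=I$, therefore lie in one interval $[\underline H,\overline H]\subset(0,\infty)$. The second condition in (1.1) gives

$$(1-\varepsilon_2)\,g_k^TH_kg_k\le y_k^Td_k\le\overline G\,t_k|H_kg_k|^2\le\overline G\,\overline H\,t_k\,g_k^TH_kg_k,$$

so $t_k\ge(1-\varepsilon_2)/(\overline G\,\overline H)$. The first condition now gives

$$f(x_k)-f(x_{k+1})\ge\eta\,|g_k|^2,\qquad \eta=\frac{\varepsilon_1(1-\varepsilon_2)\underline H}{\overline G\,\overline H}>0. \tag{3.3}$$

If the algorithm does not stop, summation shows that $\sum_k|g_k|^2<\infty$, because $f$ is bounded below. $\square$

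The R-linear rate noted in [8] also follows from (3.3). If $x^\star$ is the minimizer and $e_k=f(x_k)-f(x^\star)$, uniform convexity gives $\underline G|x_k-x^\star|^2/2\le e_k\le|g_k|^2/(2\underline G)$. Hence $e_{k+1}\le(1-2\underline G\eta)e_k$, and $x_k\to x^\star$ R-linearly.

## 4 The shift without the safeguard

The parameter $\delta_0$ was introduced in [8] for the sake of the convergence proof, and the experiments there use $\delta_0=10^{-10}$. The constants in that proof, like our constant $C$ above, are unbounded as $\delta_0\to0$. Another choice of $\tau_i$ in Lemma 3.1 removes this dependence. It also covers $\delta_0=0$, which is the unmodified shift (5.11) of [8].

**Theorem 4.1.** *Let Assumption 3.1 hold and let Algorithm 1 use any $\delta_0\in[0,1)$, with $\beta_k,\gamma_k$ positive and not less than $\delta_1\tilde b_k$. Then the conclusion of Theorem 3.1 is valid, and $f(x_k)-f(x_{k+1})\ge\eta|g_k|^2$ with $\eta>0$ independent of $k$, $\delta_0$ and $N$.*

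**Proof.** Since $\beta_k,\gamma_k>0$, the algorithm is well defined as in Section 2. We still have $2^{-\kappa}\le\mu_k\le1$, so (2.2) and parts (i) and (iii) above are unchanged. It suffices to verify (3.1) with $C$ independent of $\delta_0$ and $N$.

Omit the index $i$ and put $r=s-(b/|y|^2)y$. Then

$$\tilde s=(1-\mu)s+\mu r,\qquad |r|^2=|s|^2-b^2/|y|^2\le\omega^2|s|^2 .$$

If $\omega=0$, then $\mu=1$ and $\tilde s=0$, so (3.1) holds for any $C\geq 1$ and all sufficiently small $\tau>0$.

If $0<\omega\le1$, then $\tilde b>0$, so $\tilde s\ne0$. Moreover,

$$(1-\mu)/\mu=(1+\omega)^\kappa-1\ge\kappa\ln(1+\omega)\ge\kappa\omega/2 .$$

Consequently $|\tilde s|\le(1-\mu+\mu\omega)|s|\le(1+2/\kappa)(1-\mu)|s|$, and

$$\beta,\gamma\ge\delta_1\underline G(1-\mu)|s|^2\ge c'\,|\tilde s||s|,\qquad c'=\frac{\delta_1\underline G}{1+2/\kappa}.$$

Since $|\tilde s|\le|s|$ and $|y|\le\overline G|s|$, we obtain (3.1) with $\tau=|\tilde s|$ and $C=\max[1,1/c',\overline G/c']$. $\square$

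## 5 Conclusions

For uniformly convex functions with bounded second derivatives, global convergence of the generalized shifted economy BFGS method can be read from the matrices that the method stores. After a diagonal scaling, they are all bounded and the only one to be inverted has determinant one. The same lemma shows that, for positive $\beta_k$ and $\gamma_k$, the safeguard $\delta_0$ can be omitted. We have not optimized the dependence of the constants on the memory size $\hat m$.

## References

[1] Burdakov, O., Gong, L., Zikrin, S., Yuan, Y.: *On efficiently combining limited-memory and trust-region techniques*, Math. Prog. Comp. 9, 101-134 (2017)

[2] Byrd, R.H., Nocedal, J., Schnabel, R.B.: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63, 129-156 (1994)

[3] Li, D.: *Two-sided L-BFGS: safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems*, arXiv:2612.36017 (2026)

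[4] Liu, D.C., Nocedal, J.: *On the limited memory BFGS method for large scale optimization*, Math. Programming 45, 503-528 (1989)

[5] Mannel, F., Aggrawal, H.O., Modersitzki, J.: *A structured L-BFGS method and its application to inverse problems*, arXiv:2310.07296 (2023, revised 2024)

[6] Nocedal, J., Wright, S.J.: Numerical Optimization, Springer-Verlag, New York, 1999

[7] Vlček, J., Lukšan, L.: *Shifted limited-memory variable metric methods for large-scale unconstrained optimization*, J. Comput. Appl. Math. 186, 365-390 (2006)

[8] Vlček, J., Lukšan, L.: *Some modifications of the limited-memory variable metric optimization methods*, Report V-1290, Prague, ICS CAS (2023)
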